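# Limits of Row Generation for the Steiner Problem in Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Polzin and Vahdati Daneshmand solve the directed cut relaxation of the Steiner problem by row generation. They start from the cuts found by dual ascent and repeatedly add minimum cuts with fewest arcs. We show how little this method can gain, in the worst case, from adding further cuts. For every fixed $\delta>0$, it needs $2^{n^{\Omega(1)}}$ rounds even if each round may also add any number of cuts that are violated by at least $\delta$. In contrast, adding all violated cuts yields the optimal value after a number of rounds linear in the number of edges. On a second family of instances, the bound of the original method stays below an arbitrarily small fraction of the value of the relaxation for $2^{n^{\Omega(1)}}$ rounds. The instances are undirected and have polynomially bounded integer costs. The results hold for every choice of optimal solutions of the linear programs, with or without flow-balance constraints. They assume a prescribed root and the smallest-set rule in dual ascent, and they concern row generation without reduction tests.

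**Keywords:** Steiner problem; lower bounds; row generation; dual ascent; worst case analysis

## 1 Introduction

The Steiner problem in networks asks for a cheapest tree spanning given terminals in a weighted graph. Successful exact algorithms for it [3, 8, 12] rely on the directed cut relaxation $LP_C$ of Wong [14]. This relaxation is very tight in practice, and its integrality gap is below 2 [1, 10]. Since it has exponentially many constraints, it is usually solved by row generation.

Polzin and Vahdati Daneshmand [12] accelerate row generation with a warm start from dual ascent, together with two ideas of Koch and Martin [8]: minimum cuts with fewest arcs, and flow-balance constraints. They name the running time of row generation as an obstacle on large instances. Our goal is to determine whether these measures, or the addition of more cuts per round, can give the method a worst case guarantee.

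We know of no published superpolynomial lower bound for this algorithm. For cutting planes in general convex optimization there is a classical exponential example, which depends on bad choices among optimal solutions of the auxiliary programs [9, section 3.3.2]; see also the discussion in [5]. Zhang and Sandholm [15] give exponential examples for the related double oracle algorithm in games, including one without ties. On the positive side, a carefully designed cutting-plane method is polynomial for perfect matchings [2]. For the Steiner problem, limits are known for dual ascent alone [11] and for moat growing [10], neither of which reoptimizes a linear program.

In section 2, we describe the class of algorithms and state the results. The instances are constructed in section 3. In section 4, we study the solutions and cuts that arise in one round, and in section 5 we combine these parts. Section 6 contains concluding remarks.

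### 1.1 Definitions and Notations

An instance consists of a connected undirected network $G=(V,E,c)$ with positive costs, a set $R$ of **terminals**, and a **root** $z_1\in R$. Each edge gives two arcs $[v,v']$ and $[v',v]$ of the same cost. We write $n:=|V|$ and $a:=2|E|$.

A **Steiner cut** is a set $W\subseteq V\setminus\{z_1\}$ containing a terminal, and $\delta^-(W)$ is the set of arcs entering it. Its **capacity** under a vector $x$ is $x(\delta^-(W))$. It is **violated** if its capacity is less than 1. A **minimum cut for** a terminal $t$ has least capacity among the Steiner cuts containing $t$.

A Steiner cut is a **bond** if both $W$ and $V\setminus W$ induce connected subgraphs. A minimum cut for $t$ with fewest arcs is a bond. Otherwise we could make $\delta^-(W)$ a proper subset of itself, by removing a component of $W$ without $t$ or by adding a component of $V\setminus W$ without $z_1$.

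## 2 The Relaxation and Row Generation

### 2.1 The Cut Formulation and Dual Ascent

The relaxation $LP_C$, with optimal value $v(LP_C)$, is

$$c^Tx\to\min,\qquad x(\delta^-(W))\ge 1\quad(W\text{ a Steiner cut}),\qquad x\ge0 .$$

The algorithm **DUAL-ASCENT** [14, 12] maintains reduced costs $\tilde c$, initially equal to $c$. The *current set* of a terminal $t$ consists of the vertices that reach $t$ by arcs of reduced cost zero. A step takes a current set $W$ with $z_1\notin W$. It subtracts $\Delta_W:=\min_{\delta^-(W)}\tilde c$ from the reduced costs on $\delta^-(W)$ and adds $\Delta_W$ to the bound $lower$. We use the standard rule of [12], which takes a smallest such $W$. Ties may be broken arbitrarily.

By **auxiliary constraints** we mean the bounds $x\le1$ and the following constraints from [8, 12], for each non-terminal $v$ and each neighbor $v'$ of $v$:

$$\sum_{u}x_{uv}\le\sum_u x_{vu},\qquad\qquad \sum_{u\ne v'}x_{uv}\ge x_{vv'} .$$

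The first group consists of the flow-balance constraints.

### 2.2 Row Generating

Let $0\le\theta<1$. A **$\theta$-run** starts with the program formed by the cuts used in DUAL-ASCENT. Each round proceeds as follows.

- Compute any optimal solution $x$ of the current program. Stop if no Steiner cut is violated.
- For each terminal that lies in a violated cut, add a minimum cut for it that is a bond.
- Optionally, add further violated minimum cuts, and any Steiner cuts of capacity at most $\theta$.
- Optionally, delete cuts and auxiliary constraints that have positive slack at $x$.

Auxiliary constraints may be inserted at any time, also at the start. The optional steps may use unlimited computation. The row generating algorithm of [12, section 2.2.2] is a $0$-run.

The following observation shows what additional cuts can achieve. Its argument is due to Clarkson [4].

**Observation 2.1** Let $0<\theta\le1$. Suppose each round adds all Steiner cuts of capacity less than $\theta$ and deletes nothing. Then the bound reaches $\theta\,v(LP_C)$ within $a+1$ rounds.

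**Proof:** Fix an optimal dual solution of $LP_C$ supported on at most $a$ cuts. If all of them have capacity at least $\theta$ under $x$, then $c^Tx\ge\theta\,v(LP_C)$. Otherwise one of them is newly added, which can happen at most $a$ times. □

So adding all violated cuts gives $v(LP_C)$ in $a+1$ rounds. Our first result shows that this fails as soon as the slightly violated cuts are left out.

**Theorem 2.2** For all integers $m\ge1$ and $d\ge3$ there is an instance, with size and integer costs bounded by a polynomial in $m$ and $d$, on which every $(1-2/d)$-run has exactly $2^m$ rounds. In each round but the last, some Steiner cut has capacity $1/d$.

In these instances the solutions are far from feasible, but their values are close to $v(LP_C)$. For $\theta$ near 1, observation 2.1 rules out a large gap that persists in every run. For small $\theta$, the bound itself can be poor.

**Theorem 2.3** For all integers $m\ge1$ and $p\ge2$ there is an instance, with size and integer costs bounded by a polynomial in $m$ and $p$, with the following property. Every $\theta$-run with $\theta<1/p^2$ has at least $2^m$ rounds, and its first $2^m$ programs have value at most $\frac4p\,v(LP_C)$.

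Taking $p=m$ shows that the algorithm of [12] can remain below $n^{-\Omega(1)}v(LP_C)$ for $2^{n^{\Omega(1)}}$ rounds. For fixed $\theta>0$, the best fraction of $v(LP_C)$ that $\theta$-runs can guarantee in polynomially many rounds lies between $\theta$ and $O(\sqrt\theta)$.

## 3 The Instances

We make the linear programs count from $0$ to $2^m-1$, using geometrically graded weights in the manner of Klee and Minty [7]. Each zero bit causes violated cuts, but only the lowest zero bit causes strongly violated ones. Each of these carries a fingerprint of the higher bits, and it loses its effect when they change. The fingerprint is a Reed–Solomon codeword [13], so that even a small part of it identifies the higher bits. The cuts of DUAL-ASCENT enforce the linear relations that this mechanism needs.

### 3.1 A Counter

Choose a prime $q$ with $2d(m+2d)\le q\le4d(m+2d)$, and set

$$L:=dq,\qquad \Lambda:=8mL+1 .$$

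Write $N\in\{0,\dots,2^m-1\}$ as $\sum_{j=1}^m N_j2^{j-1}$. If $N<2^m-1$, the smallest $j$ with $N_j=0$ is the **critical** position of $N$.

A **branch** of level $j\in\{1,\dots,m\}$ is a triple $b=(j,\lambda,\mu)$ with $\lambda,\mu\in\mathbb Z_q$. It is **active** for $N$ if

$$\sum_{i>j}N_i\lambda^i\equiv\mu\pmod q .$$

Each level has $q$ active branches, and they depend only on the bits above $j$. If two numbers differ in a bit above $j$, at most $m$ branches of level $j$ are active for both, because a nonzero polynomial of degree at most $m$ has at most $m$ roots.

Consider the following system in nonnegative variables $\xi_j,\alpha_j,\gamma_j$ (for $1\le j\le m$) and $\pi_b,\beta_b$ (for all branches $b$), where $\gamma_0:=0$:

$$\xi_j\le1,\tag{1}$$

$$\alpha_j\le1-\xi_j,\qquad \alpha_j\le\xi_i\ \ (i<j),\qquad \alpha_j\ge1-\xi_j-\sum_{i<j}(1-\xi_i),\tag{2}$$

$$\pi_{m,\lambda,0}=1,\qquad \pi_{m,\lambda,\mu}=0\ \ (\mu\ne0),\tag{3}$$

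$$|\pi_{j-1,\lambda,\mu}-\pi_{j,\lambda,\mu}|\le\xi_j,\qquad |\pi_{j-1,\lambda,\mu}-\pi_{j,\lambda,\mu-\lambda^j}|\le1-\xi_j\quad(j\ge2),\tag{4}$$

$$\beta_b=d-(1-\xi_j)-(d-2)\alpha_j+(q-d)(1-\pi_b)\quad(b\text{ of level }j),\tag{5}$$

$$\Lambda\gamma_j=\gamma_{j-1}+\xi_j .\tag{6}$$

We call $\beta_b-d\pi_b$ the **surplus** of $b$.

**Observation 3.1** The system has exactly one solution with $\xi_j=N_j$ for all $j$. In it, $\pi_b$ is 1 for active branches and 0 for the others, $1\le\beta_b\le q$, and $\gamma_m<1$. An inactive branch has surplus at least $q/2$. An active branch of level $j$ has surplus

- $0$, if $N_j=1$;
- $-(d-1)$, if $j$ is critical;
- $-1$, otherwise.

**Proof:** By (2), $\alpha_j$ is 1 at the critical position and 0 elsewhere. Conditions (3) and (4) determine $\pi$ by downward induction on $j$. The other variables follow from (5) and (6). These values satisfy the whole system, and the bounds follow from $q-d\ge q/2$. □

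We mark the values in this solution by a superscript $N$.

### 3.2 The Network

We specify each edge by one of its arcs, called **forward**. The opposite arc is **backward**. A **child** of $v$ is a new non-terminal whose only entering forward arc comes from $v$, its *parent*. Given $x$, we write $y(v')$ for the value on the forward arc entering a child $v'$, and $y(P):=\sum_{v'\in P}y(v')$.

**Comparisons.** A comparison $(P,Q)$ of two sets of children is meant to enforce $y(P)\le y(Q)$. It consists of a child $h$ of the root, called its *helper*, and two new terminals $g$ and $g'$. There are forward arcs to $g$ from $P\cup\{h,z_1\}$, and to $g'$ from $Q\cup\{h\}$. To **tie** $v$ to $v'$ means to add the comparisons $(\{v\},\{v'\})$ and $(\{v'\},\{v\})$.

**Registers.** Each variable of section 3.1, and also the constant 1, gets a *register* of $\Lambda$ children of the root. The first vertex of a register is tied to each of the others.

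Write (1)–(6) as linear inequalities, and collect terms so that both sides have nonnegative integer coefficients. These coefficients are at most $\Lambda$, and in the solutions of observation 3.1 no side exceeds $q$. For each inequality add a comparison $(P,Q)$. Here $P$ contains as many vertices of each register as its coefficient on the smaller side, and $Q$ is formed likewise for the larger side.

**Levels.** Add terminals $w_0,\dots,w_m$. There are forward arcs to $w_0$ from $L$ vertices of the register of 1. These arcs, and the arcs from the root to their tails, are the *arcs of level 0*.

For each branch $b$ of level $j$, add a child $u_b$ of $w_{j-1}$, and $d$ children of $u_b$, each with a forward arc to $w_j$. The forward arcs just introduced are the *arcs of level $j$*. Tie $u_b$ to a vertex of the register of $\beta_b$, and tie each child of $u_b$ to a vertex of the register of $\pi_b$.

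**The tail.** This part is present only for theorem 2.3. There we set $k:=p^2$ and $d:=k+1$. Its design follows the idea, familiar from bad examples for dual ascent [11], that a few terminals can use up the costs of many long paths.

- For $1\le i\le k$, add a path $w_m,v_{i,0},\dots,v_{i,p}$ in which each new vertex is a child of its predecessor.
- Give $v_{i,p}$ a *fan* of $k$ children, each with a forward arc to a new terminal $f_i$. The forward arcs entering and leaving these children are the *fan arcs*.
- For $1\le\ell\le p$, add a terminal $t_\ell$ with forward arcs from $v_{1,\ell},\dots,v_{k,\ell}$ and, if $\ell\ge2$, from $z_1$.
- Tie $v_{i,0}$ to $v_{1,0}$ for $i\ge2$. These are the *tail comparisons*.

**Leaves.** Let $n_0$ be the number of vertices so far. Order the terminals other than the root as follows: first the comparison terminals, each $g$ before its $g'$; then $w_0,\dots,w_m$; then $t_p,\dots,t_1$; then $f_1,\dots,f_k$. Give the $i$-th terminal $i\,n_0$ new non-terminal *leaves*, each with a forward arc to it. The leaves fix the order in which DUAL-ASCENT works.

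### 3.3 Costs and the Run of Dual Ascent

The **list** of a terminal $t\ne z_1$ consists of the tails of its entering forward arcs, other than leaves and the root, in any order. For $t_\ell$ we append $v_{1,\ell-1},\dots,v_{k,\ell-1}$.

The **planned sets** of $t$ are $\{t\}$ and the sets formed by $t$, its leaves, and a possibly empty initial part of its list. The largest is the **full set** of $t$. When a list entry joins a planned set, it has exactly one forward arc into that set, and its parent lies outside. Let $K$ be the total number of planned sets, and let $B:=(3m+4)K$.

Each planned set has a **bonus**, which is zero except in the following cases.

| planned set | bonus |
|---|---|
| $\{w_j\}$ | $1$ |
| full set of $w_j$ | $3j$ |
| full set of $g$ in the comparison with $P=\{u_b\}$, $b$ of level $j$ | $3j-1$ |
| full set of $t_1$ | $3m+2$ |
| $\{g\}$ and $\{g'\}$, for every comparison | $3m+3$ |
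| $t_\ell$ with its leaves and $v_{1,\ell},\dots,v_{k,\ell}$ | $\ell B$ |
| full set of $f_i$ | $(p+1)B$ |
| $\{t_\ell\}$ | $p^2B$ |

Let $H:=n^\kappa$, where the absolute integer constant $\kappa$ is fixed in lemma 4.5, and let $T:=KH$. The graph does not depend on $\kappa$. The **weight** of a planned set is $H+T\cdot\text{bonus}$.

The cost of an edge is the total weight of the planned sets that its forward arc enters. There is one exception: the edge from the root to the first vertex of the register of $\gamma_m$ costs one unit more. Its forward arc is the **special arc**. Every forward arc enters a planned set, so all costs are positive integers. The size and the costs are polynomially bounded.

**Observation 3.2** The cost of a backward arc exceeds the total weight of the planned sets it enters by at least $H$.

**Proof:** A backward arc into the root, a leaf or a fan vertex from a terminal or from a child of the root enters no planned set, and it costs at least $H$. For every other edge we compare the total bonus of the sets entered by its two arcs.

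| forward arc | forward, at least | backward, at most |
|---|---|---|
| into a comparison terminal | $3m+3$ | $3m+2$ |
| into $w_j$ | $1$ | $0$ |
| $[w_{j-1},u_b]$ | $3j-1$ | $3j-2$ |
| from $u_b$ to a child, $b$ of level $j$ | $3j$ | $3j-1$ |
| $[w_m,v_{i,0}]$ | $3m+2$ | $3m+1$ |
| from $v_{i,\ell-1}$ to a child, $1\le\ell\le p+1$ | $\ell B$ | $(\ell-1)B+3m+2$ |
| $[v_{i,\ell},t_\ell]$ | $p^2B$ | $0$ |

The bonuses differ by at least 1. So the weights differ by at least $H+T-KH=H$. □

**Lemma 3.3** DUAL-ASCENT uses exactly the planned sets, and $\Delta_W$ is the weight of $W$.

**Proof:** Order the planned sets by size, with the singletons in the order in which the algorithm takes them. The singletons come first. Because of the leaves, the other sets follow terminal by terminal, in the order of section 3.2. Call a forward arc *finished at $W$* if it is not special and enters no planned set after $W$.

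Let $W$ be a planned set of $t$ that is not full. Each vertex joining it in the next planned set has an arc into $W$ that is finished at $W$. For an arc into $t$, this holds because only the planned sets of $t$ contain $t$. For an arc $[v_{i,\ell-1},v_{i,\ell}]$, the only other terminal whose sets contain $v_{i,\ell}$ is $t_{\ell+1}$, which comes earlier.

If $W$ is full, there is a path from the root into $W$ whose arcs are all finished at $W$:

- for $g$, and for $t_\ell$ with $\ell\ge2$, the direct arc;
- for $g'$, the arc $[z_1,h]$;
- for $w_j$, a path through the levels $0,\dots,j$;
- for $t_1$, a path through all levels to $v_{1,0}$;
- for $f_i$, a path through all levels and $v_{i,0},\dots,v_{i,p}$ into the fan.

Now suppose that the steps so far are as claimed. An arc entering an unused planned set still has reduced cost at least the weight of that set. An arc finished at a used set has reduced cost zero. Hence a terminal whose full set has been used is reachable from the root, and the current set of any other terminal is its first unused planned set.

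The algorithm therefore takes the next planned set $W$. Some arc entering $W$ is finished at $W$, so $\Delta_W$ is exactly the weight of $W$. The lemma follows by induction. □

At the end of DUAL-ASCENT, the reduced cost is 1 on the special arc, 0 on all other forward arcs, and at least $H$ on backward arcs. For every $x$ we have

$$c^Tx=lower+\sum_{W\text{ planned}}\Delta_W\big(x(\delta^-(W))-1\big)+\tilde c^Tx .\tag{7}$$

## 4 Solutions and Cuts

In this section we study a single round. We assume $\theta\le1-2/d$ and, if the tail is present, $\theta<1/k$.

### 4.1 The Intended Solutions

For each $N$, define a vector $x^N$ as follows.

- On a register, $y$ is the value of its variable in observation 3.1 (or the constant 1), divided by $L$.
- We set $y(u_b):=\beta_b^N/L$, and $y:=\pi_b^N/L$ on the children of $u_b$.
- On the paths and fans of the tail, $y:=1/k$.
- In a comparison, $y(h):=1-y(Q)$, and the arc $[z_1,g]$ has value $y(Q)-y(P)$.
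- A forward arc from a child $v$ to a terminal has value $y(v)$.
- All remaining arcs have value zero.

All values lie in $[0,1]$. The arcs entering each terminal $t\ne z_1$ sum to 1, and adding the leaves or a list entry does not change the capacity. So all planned sets have capacity 1, and (7) gives

$$c^Tx^N=lower+\gamma_m^N/L<lower+1 .\tag{8}$$

Every child $v$ has a leaving arc of value $y(v)$ and none of larger value. Thus $x^N$ satisfies all auxiliary constraints.

A vector $x$ has **type $N$** if it agrees with $x^N$ outside the fan arcs, and the arcs of each fan form a unit flow from $v_{i,p}$ to $f_i$.

**Observation 4.1** Let $x$ have type $N$, and let $W$ be a violated Steiner cut.

(i) Any comparison terminal in $W$ belongs to a tail comparison.

(ii) If $W$ contains none of $w_0,\dots,w_m$, then the tail is present, all terminals in $W$ are among the $f_i$, and $W$ has capacity at least $1/k$.

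**Proof:** Regard $x$ as a vector of capacities. Every level can carry a flow of $q/L=1/d$. So $u_b$, or any one of its children, can receive its value $y\le1/d$ from the root through the levels. A terminal of a comparison outside the tail has at most one such neighbor. Its other entering arcs of positive value come from the root or from children of the root. Hence it can receive a unit flow from the root, which proves (i).

In (ii), both $z_1$ and $w_m$ lie outside $W$. Together they can send a unit flow to any $t_\ell$ and to any terminal of a tail comparison. So only terminals $f_i$ lie in $W$. If $f_i\in W$, then $v_{i,p}\in W$, since the fan carries a unit flow. Therefore an arc of the $i$-th path enters $W$. □

**Observation 4.2** Let $x$ have type $N$, let $j\ge1$, and suppose $w_{j-1}\notin W$ and $w_j\in W$. Let $I$ be the set of branches $b$ of level $j$ with $u_b\in W$. Then the arcs of level $j$ entering $W$ have total value at least

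$$1+\frac1L\sum_{b\in I}\big(\beta_b^N-d\pi_b^N\big).\tag{9}$$

This is at least $1$ if $N_j=1$, and at least $1-1/d$ if $j$ is not critical. If $j$ is critical, it is at least $1/d$, with equality only if $I$ is the set of active branches.

**Proof:** For $b\in I$, the arc $[w_{j-1},u_b]$ enters $W$. For $b\notin I$, each of the $d$ two-arc paths from $u_b$ to $w_j$ enters $W$. The sum of $d\pi_b^N$ over level $j$ is $L$, which gives (9). The rest follows from observation 3.1. □

Similarly, the arcs of level 0 contribute at least 1 to any Steiner cut containing $w_0$. If $j$ is critical, then no violated cut contains any of $w_0,\dots,w_{j-1}$, as we see by considering the first of them that it contains.

### 4.2 The Cuts That Are Added

We first show that a round cannot cut off any later value of the counter.

**Lemma 4.3** Let $x$ have type $N<2^m-1$. Every Steiner cut that a $\theta$-run may add at $x$ is satisfied by all $x^{N'}$ with $N'>N$.

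**Proof:** Let $j$ be critical for $N$. Let $W^*$ consist of the active $u_b$ of level $j$ and their children, the terminals $w_j,\dots,w_m$, all $u_b$ of higher levels and their children, and the paths, fans and terminals $t_\ell,f_i$ of the tail. Its capacity is $1/d$.

Let $W$ be an added cut. We claim that it contains some $w_i$, and that the level arcs entering it have total value at most $1-2/d$. There are two cases:

I) $W$ is a minimum cut for a terminal $t$ of a tail comparison. It contains some $w_i$ by observation 4.1(ii). Its capacity is at most that of $W^*\cup\{t\}$, which is $1/d+1-1/k$. The path $z_1,h,t$ contributes $1-1/k$, so the level arcs contribute at most $1/d\le1-2/d$.

II) Otherwise, $W$ has capacity at most $\theta$ or is a minimum cut for a terminal in $W^*$. Its capacity is at most $\max\{\theta,1/d\}$. This is at most $1-2/d$, and it is less than $1/k$ if the tail is present. Observation 4.1(ii) gives the claim.

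By observation 4.2, the first $w_i$ in $W$ must be $w_j$. Let $I$ be as in that observation. Its total surplus for $N$ is at most $-2q$. So $I$ contains at least $2q/(d-1)>m$ branches that are active for $N$. The active branches contribute at least $-q(d-1)$ in total, and each inactive one at least $q/2$. So $I$ contains fewer than $2d$ inactive branches.

It remains to show that the total surplus of $I$ for $N'$ is nonnegative, because then (9) applies to $x^{N'}$.

If $N'$ and $N$ agree above position $j$, then $N'>N$ forces $N'_j=1$. In that case no branch of level $j$ has negative surplus.

Otherwise, at most $m$ branches of level $j$ are active for both numbers. So at least one member of $I$ is inactive for $N'$, and at most $m+2d$ members are active. The total surplus is at least $q/2-(m+2d)(d-1)\ge0$. □

Next we identify the cut that makes the counter advance. A **witness for $(N,j)$** is a Steiner cut $W$ with two properties:

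- The $q$ arcs $[w_{j-1},u_b]$ with $b$ of level $j$ and active for $N$ enter $W$.
- Every other forward arc entering $W$ comes from a leaf, is an arc $[z_1,t_\ell]$, or is a level arc incident with a child of some $u_b$, where $b$ is inactive for $N$ and of level at least $j$.

This notion depends only on the bits of $N$ above $j$. If $N_j=1$, a witness has capacity exactly $qd/L=1$ under every vector of type $N$.

**Lemma 4.4** Let $x$ have type $N$, with critical position $j$. Then every minimum cut $W$ for $w_j$ has capacity $1/d$. If it is a bond, it is a witness for $(N,j)$.

**Proof:** Comparison with $W^*$ shows that the capacity is at most $1/d$. Hence $w_{j-1}\notin W$. By observation 4.2, the capacity is exactly $1/d$ and the $q$ required arcs enter $W$. All other entering arcs have value zero.

No comparison terminal lies in $W$. Outside the tail this is observation 4.1(i), and in the tail the path $z_1,h,t$ would contribute a positive amount. Since $W$ is connected, it then contains no register vertex, no helper, and no vertex of a level below $j$.

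The vertex $v_{i,p}$ separates its fan, $f_i$ and the leaves of $f_i$ from both $z_1$ and $w_j$. Since $W$ is a bond, all these vertices lie on the same side as $v_{i,p}$. So no fan arc enters $W$. The only remaining forward arcs of value zero that can enter $W$ are those allowed for a witness. □

### 4.3 The Optimal Solutions

**Lemma 4.5** For a sufficiently large absolute constant $\kappa$, the following holds. Suppose a program contains the constraints of all planned sets and of a witness for $(N,j)$ for each $j$ with $N_j=1$. If $x^N$ is feasible, then every optimal solution has type $N$ and gives all planned sets capacity 1.

**Proof:** Let $x$ be feasible. Let $\sigma$ be the total slack of the planned sets plus the total value on backward arcs. We write $X\lesssim Y$ for $X\le Y+n^{O(1)}\sigma$, and $X\approx Y$ if this holds in both directions. The implied exponents are absolute and do not depend on the costs.

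*Step 1: the network enforces the system.* The forward arcs entering any planned set have total value in $[1-\sigma,1+\sigma]$. Subtracting consecutive planned sets shows that arcs from leaves have value $\approx0$. It also shows that the arc from a list entry $v$ into the preceding set has value $\approx y(v)$.

The two full sets of a comparison give

$$y(P)+y(h)+x_{z_1g}\approx1\approx y(Q)+y(h).$$

Hence $y(P)\lesssim y(Q)$, and tied vertices have approximately equal values. The full set of $w_0$ now gives $y\approx1/L$ on the register of 1. Assign to each variable of section 3.1 the value $L\,y(v)$, where $v$ is the first vertex of its register. Then (1)–(6) hold with $\lesssim$ and $\approx$.

In the tail, the full set of $t_1$ and the ties give $y(v_{i,0})\approx1/k$. The appended list entries give $y(v_{i,\ell})\approx y(v_{i,\ell-1})$. Consequently $x_{z_1t_\ell}\approx0$ for $\ell\ge2$.

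*Step 2: the witnesses.* Let $\eta_j:=|\xi_j-N_j|$ and $D_j:=\sum_{i>j}\eta_i$. Start from (3), and at each position use the inequality of (4) that corresponds to the bit of $N$. Adding at most $m$ inequalities gives

$$|\pi_b-\pi_b^N|\lesssim D_j\qquad(b\text{ of level at least }j).$$

Let $N_j=1$. Then $1-\xi_j\approx\eta_j$ by (1). So (5) gives $\beta_b\lesssim d-\eta_j+qD_j$ for the active branches of level $j$. The vertices $u_b$ have $mq^2d$ children in all, and each child contributes at most one level arc to a cut. Multiplying the constraint of the witness by $L$, we obtain

$$dq\lesssim q(d-\eta_j+qD_j)+mq^2d\,D_j,$$

and therefore

$$\eta_j\lesssim2mL\,D_j\qquad(N_j=1).\tag{10}$$

*Step 3: the cost.* Put $\rho_j:=\Lambda^{j-m-1}$. By (6), $\gamma_m\approx\sum_j\rho_j\xi_j$. Also $\sum_{j<i}\rho_j\le\rho_i/(8mL)$. Using (10),

$$\gamma_m-\gamma_m^N\ \gtrsim\ \sum_j\rho_j\eta_j-2\sum_{j:\,N_j=1}\rho_j\eta_j\ \gtrsim\ \sum_i\eta_i\Big(\rho_i-4mL\sum_{j<i}\rho_j\Big)\ \ge\ \frac12\sum_i\rho_i\eta_i .$$

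By (7), $c^Tx\ge lower+H\sigma+\gamma_m/L$. Together with (8), this gives

$$c^Tx-c^Tx^N\ \ge\ \big(H-n^{O(1)}\big)\sigma+\frac1{2L}\sum_i\rho_i\eta_i .$$

Choose $\kappa$ so that the coefficient of $\sigma$ is positive. An optimal $x$ then has $\sigma=0$ and $\xi_j=N_j$ for all $j$. All relations of step 1 are now exact. With observation 3.1, they determine $x$ outside the fans and give a unit flow in each fan. □

## 5 The Complete Run

### 5.1 Interaction of the Components

**Lemma 5.1** Number the rounds of a $\theta$-run from 0, with $\theta$ as in section 4. For every $N\le2^m-1$, round $N$ takes place, its solution has type $N$, and its value is less than $lower+1$.

**Proof:** We show that the following invariant (†) holds at the start of round $N$. The program contains all planned sets and a witness for $(N,j)$ for each $j$ with $N_j=1$, and every $x^{N'}$ with $N'\ge N$ is feasible.

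For $N=0$ this follows from lemma 3.3 and section 4.1. Assume (†) for $N$. By lemma 4.5 and (8), the solution has type $N$ and the stated value. The planned sets and the witnesses in (†) have no slack, so they are not deleted.

If $N<2^m-1$, let $j$ be critical. By lemma 4.4 the run continues and adds a witness for $(N,j)$. The ones of $N+1$ are at position $j$ and at the ones of $N$ above $j$. The two numbers agree above $j$, so all witnesses required for $N+1$ are present. By lemma 4.3 and section 4.1, every $x^{N'}$ with $N'>N$ satisfies the added constraints. This proves (†) for $N+1$. □

**Proof of theorem 2.2:** Use the network without the tail. By lemmas 5.1 and 4.4, each of the first $2^m-1$ rounds has a cut of capacity $1/d$. For $N=2^m-1$ all bits are 1. Then no Steiner cut is violated, by observations 4.1 and 4.2, and the run stops. □

### 5.2 The Quality of the Bound

**Proof of theorem 2.3:** Use the network with the tail. Since $\theta<1/k\le1/4\le1-2/d$, lemma 5.1 applies. So the first $2^m$ programs have value less than $lower+1$.

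The terms $H$ in the weights sum to $T$. The bonuses in the first five rows of the bonus table sum to at most $(3m+3)K$. Hence

$$lower+1\le BT\Big(1+\frac{p(p+1)}2+k(p+1)+p^3\Big)\le2p^2(p+1)BT .$$

For $1\le i\le k$ and $1\le\ell\le p$, let $W_{i,\ell}$ consist of $f_i$, its leaves, its fan, and $v_{i,\ell},\dots,v_{i,p}$. Give this cut the dual value $\ell BT$. Only two kinds of arcs enter these cuts:

- An arc $[v_{i,\ell-1},v_{i,\ell}]$ enters only $W_{i,\ell}$, and it costs at least $\ell BT$.
- An arc $[t_\ell,v_{i,\ell}]$ enters cuts of total dual value at most $\frac12p(p+1)BT$, and it costs at least $p^2BT$.

So this dual solution is feasible, and $v(LP_C)\ge\frac12p^3(p+1)BT$. The quotient of the two bounds is $4/p$. □

## 6 Concluding Remarks

In the class considered here, no selection of substantially violated cuts makes row generation polynomial. The cuts that would shorten the run of theorem 2.2 are violated by at most $1/d$, while a cut violated by $1-1/d$ is present in every round but the last.

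The difficulty comes from separating only at optimal solutions of the current program. Multiplicative weight methods [6] call the same minimum cut routine at other points, and they approximate $v(LP_C)$ within any fixed factor in polynomially many calls.

Our proofs use the prescribed root and the smallest-set rule. The reduction tests of [12] would alter the instances, for example by deleting the leaves, so we obtain no lower bound for their complete exact algorithm. It would be interesting to find instances that also resist these tests. It also remains open where between $\theta$ and $O(\sqrt\theta)$ the best guarantee of polynomially long $\theta$-runs lies.
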